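# Second-Order Induction and Set Splitting: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Argenziano and Gilboa showed that fitting a similarity function to a database of past cases is NP-complete. Their proof encodes the size of a set cover in a small cost per variable, and then shows that prediction errors cannot be traded against this cost. We give a shorter proof, by reduction from set splitting. It uses only whether each similarity is zero or positive, and every average it considers is an average of equal numbers. It also shows that the problem is hard for every fixed cost per variable, including zero, and that approximating the optimum is hard as well.

&nbsp;

What makes it difficult to learn which cases are alike? In the model of Argenziano and Gilboa [1], an agent forecasts an outcome by averaging past outcomes, with more weight on cases that resemble the present one. This is the kernel estimator of [2] and [3]. She also uses her data to decide how much each attribute should count in judging resemblance, a step that [1] calls *second-order induction*. Theorem 3 of [1] states that the decision problem behind this step is NP-complete (NPC).

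The proof in [1], which is the only one we know of, belongs to a family of arguments showing that it is hard to explain data with *few* variables (see [4] and [5] for classification, and [6] for regression). It starts from SET-COVER and represents the number of sets by a cost charged for each variable used. That cost has to be calibrated against the smallest error that an uncovered element can cause.

The present proof counts nothing. Leave-one-out prediction makes two opposing demands by itself: a case should be separated from cases with other outcomes, and it should keep some case from which it can be predicted. We arrange for the first demand to say that a set contains a variable of infinite weight, and for the second to say that it contains a variable of finite weight. Meeting both demands for a list of sets is the classical problem of set splitting [7].

Two ingredients come from [1]. One is an observation at the origin that has to be told apart from the others. The other is the remark, in the proof of Observation 1 there, that an infinite weight can leave a case similar to no other. No result of [1] is used.

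## 1 Model

### 1.1 Similarity and Fit

The model is that of [1]. A database $B=((x_i,y_i))_{1\le i\le n}$ lists observations with predictors $x_i\in\mathbb R^m$ and outcomes $y_i\in\mathbb R$. Write $M=\{1,\dots,m\}$. A weight vector $w\in[0,\infty]^m$ defines the similarity

$$s^w(x,x')=\exp\Big(-\sum_{j\in M}w^j(x^j-x'^j)^2\Big),$$

where $\infty\cdot0=0$ and $\exp(-\infty)=0$. The leave-one-out prediction for observation $i$ is

$$\bar y_i=\frac{\sum_{k\ne i}s^w(x_k,x_i)\,y_k}{\sum_{k\ne i}s^w(x_k,x_i)}.$$

If the denominator vanishes, $\bar y_i$ is a default value $y_0$, which is an arbitrary real constant of the model. With a cost $c\ge0$ per variable, the mean squared error and its adjusted version are

$$MSE(w)=\frac1n\sum_{i=1}^n(\bar y_i-y_i)^2,\qquad AMSE(w,c)=MSE(w)+c\,|\{j: w^j>0\}|.$$

The function $s^w$ is an *$\varepsilon$-empirically optimal similarity function* ($\varepsilon$-EOSF) if $AMSE(w,c)$ is within $\varepsilon$ of its infimum over all weight vectors.

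### 1.2 Neighbors

Let $J(w)=\{j: w^j=\infty\}$. Call two distinct observations *neighbors* if their similarity is positive. By the definition of $s^w$, this happens exactly when their predictors agree on $J(w)$.

An observation with no neighbors is predicted to be $y_0$. An observation that has neighbors, all with the same outcome, is predicted to have that outcome. The reduction needs no other information about the predictions.

## 2 Results

### 2.1 Complexity

The decision problem of [1] is the following.

**Problem.** $\varepsilon$-EOSF: The input consists of a rational database $B$, with $m,n\ge1$, and rationals $c,R\ge0$. Decide whether $AMSE(w,c)\le R$ for some $w\in(\mathbb Q_{\ge0}\cup\{\infty\})^m$.

For membership in NP we use the accounting implicit in [1]: guessing a weight, an arithmetic operation, a comparison and an evaluation of $\exp$ each take one step. NP-hardness has its ordinary meaning, with a polynomial-time reduction on a Turing machine.

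**Theorem 1.** *$\varepsilon$-EOSF is NPC. It remains so when $c$ is fixed at any non-negative rational value.*

The first sentence is Theorem 3 of [1]. Proofs are given in the *Supporting Information*.

To see the idea, let $y_0=0$ and ask for a perfect fit. Place one observation, with outcome 0, at the origin. For each set of variables on a given list, place observations with outcome 1 at the corners of a cube that is centered at the origin and spanned by these variables. Give the cubes different sizes. If a set has no infinite weight, the origin has a neighbor and is wrongly predicted to be 1. If a set has only infinite weights, the corners of its cube have no neighbors and are wrongly predicted to be 0. If every set has weights of both kinds, all predictions are correct.

### 2.2 Approximation

The next result is not needed for Theorem 1. It shows that a tolerance $\varepsilon$ does not make the problem easier. It also shows that, with a tolerance, membership in NP holds when time is measured in bit operations.

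**Proposition 2.** *Let $y_0$ be rational, and let all computation be on a Turing machine with binary input.*

*(a) Fix rationals $c\ge0$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm finds the weights of an $\varepsilon$-EOSF for every rational database.*

*(b) Given $B,c,R$ and a rational $\varepsilon>0$, distinguishing "some $w$ has $AMSE(w,c)\le R$" from "every $w$ has $AMSE(w,c)>R+\varepsilon$" is an NP-complete promise problem.*

We do not claim membership in NP in terms of bit operations when there is no tolerance. The step count in [1] does not give this either, since it neither bounds the length of a witness nor provides an exact comparison of expressions involving exponentials.

## 3 Discussion

### 3.1 Comparison with Set Cover

The reduction in [1] duplicates every observation, chooses $c<1/(mn^3)$, and puts $R=kc$, where $k$ is the permitted size of the cover. A vector that uses fewer than $k$ variables can then afford a positive error. To show that it still defines a cover, one bounds from below the share of wrong outcomes in a weighted average.

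These steps are absent here. Set splitting has no size parameter, so $c$ needs no calibration and the number of variables used plays no role. The values of the finite weights never enter, because each prediction in the proof is either the default or an outcome in the database. For the same reason, the hardness proof applies to any family of similarity functions that are positive exactly on the pairs agreeing on $J(w)$. One feature of the construction in [1] is not retained: its entries are all 0 or 1, whereas our predictors are integers of polynomial magnitude.

### 3.2 The Cost of Variables

In Section 2.2 of [1], the complexity is attributed to the jump of the $AMSE$ at $w^j=0$, and it is left open whether hardness survives for an objective that is continuous there. The case $c=0$ of Theorem 1 shows that it does, for the $MSE$ itself. The argument relies on infinite weights and on the default prediction, both of which are part of the model of [1]. It does not address the different problem in which all weights must be finite.

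## References

[1] Argenziano, R & Gilboa, I. (2019) Second-order induction in prediction problems. *Proceedings of the National Academy of Sciences* **116**, 10323–10328.

[2] Nadaraya, E. A. (1964) On estimating regression. *Theory of Probability & Its Applications* **9**, 141–142.

[3] Watson, G. S. (1964) Smooth regression analysis. *Sankhyā, Series A* **26**, 359–372.

[4] Davies, S & Russell, S. (1994) NP-completeness of searches for smallest possible feature sets. *AAAI Fall Symposium on Relevance*.

[5] Chen, B, Hong, J, & Wang, Y. (1997) The minimum feature subset selection problem. *Journal of Computer Science and Technology* **12**, 145–153.

[6] Aragones, E, Gilboa, I, Postlewaite, A, & Schmeidler, D. (2005) Fact-free learning. *American Economic Review* **95**, 1355–1368.

[7] Lovász, L. (1973) Coverings and colorings of hypergraphs. *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pp. 3–12.

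[8] Garey, M. R & Johnson, D. S. (1979) *Computers and Intractability: A Guide to the Theory of NP-Completeness.* (Freeman, San Francisco).

[9] Schrijver, A. (1986) *Theory of Linear and Integer Programming.* (Wiley, Chichester).

## Supporting Information: Proofs

### Proof of Theorem 1

For membership in NP, guess $w$ and evaluate the formulas of Section 1.1 in $O(n^2m)$ steps, as in [1].

For hardness we reduce from the following NPC problem (see [7], and [8], problem SP4).

**Problem.** SET-SPLITTING: Given non-empty sets $T_1,\dots,T_r\subseteq M$, each with at most three elements, is there a *splitting set*, that is, a set $J\subseteq M$ that meets every $T_u$ and contains none of them?

Given an instance, let *cube $u$* consist of the $2^{|T_u|}$ points $x$ with

$$x^j=\pm u\ \text{ for } j\in T_u,\qquad x^j=0\ \text{ for } j\notin T_u .$$

The database has one observation at the origin and one at each point of each cube, so $n\le 8r+1$. For any rational $c\ge0$, put $R=1+cm$. Give the origin the outcome $a=\lfloor y_0\rfloor$, and give all other observations the outcome $b=a+1+nR$. Thus $b$ exceeds both $a$ and $y_0$ by more than $nR$. The construction takes polynomial time.

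Take any $w\in[0,\infty]^m$ and write $J=J(w)$. If $J$ meets $T_u$, then all neighbors of a point of cube $u$ lie in cube $u$, since the values $\pm u$ occur nowhere else. At least one of three cases holds.

1. *$J$ misses some $T_u$.* The points of cube $u$ are neighbors of the origin. Every observation other than the origin has outcome $b$, so the origin is predicted to be $b$ instead of $a$.

2. *$J$ contains some $T_u$.* Distinct points of cube $u$ differ on $J$, so these points have no neighbors. They are predicted to be $y_0$ instead of $b$.

3. *$J$ is a splitting set.* Each point of each cube $u$ has a neighbor, obtained by changing the sign of a coordinate in $T_u\setminus J$. All its neighbors lie in its cube, so it is correctly predicted to be $b$. The origin has no neighbors, and its error is $|y_0-a|<1$.

In cases 1 and 2 some error exceeds $nR$, so $AMSE(w,c)>nR^2\ge R$. In case 3, $AMSE(w,c)\le1+cm=R$.

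Hence $AMSE(w,c)\le R$ if and only if $J(w)$ is a splitting set. Every subset of $M$ equals $J(w)$ for some $w\in\{0,\infty\}^m$, so the two instances have the same answer. □

### Proof of Proposition 2

*Hardness.* Repeat the construction with $R'=1+cm+\varepsilon$ in place of $R$. The same three cases give $AMSE(w,c)\le1+cm$ if $J(w)$ is a splitting set, and $AMSE(w,c)>1+cm+\varepsilon$ otherwise. With the threshold $1+cm$, this proves hardness in (b). It also proves (a): if a splitting set exists, then $J(w)$ is one for every $\varepsilon$-EOSF $s^w$.

*Membership in (b).* Let $Y\ge1$ be the least such integer that bounds $|y_0|$ and all $|y_i|$. Let $Q=2^q$ be the least power of two with $Q\ge\max\{2,\,32nY^2/\varepsilon\}$. Then $q$ is polynomial in the length of the input.

Fix $w$ and let $N_i$ be the set of neighbors of observation $i$. For vectors $v$ with $J(v)=J(w)$, put

$$d_{ik}(v)=\sum_{j\notin J(w)}v^j(x_i^j-x_k^j)^2 .$$

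When $N_i\neq\varnothing$, choose $k(i)\in N_i$ minimizing $d_{ik}(w)$, and define the linear forms $L_{ik}=d_{ik}-d_{i,k(i)}$ for $k\in N_i$. Then $L_{ik}(w)\ge0$, and $\bar y_i$ is the average of $(y_k)_{k\in N_i}$ with coefficients proportional to $\alpha_{ik}=\exp(-L_{ik}(w))$.

Suppose that the $\alpha_{ik}$ are replaced by numbers $\beta_{ik}$ satisfying

$$\beta_{ik}\ge0,\qquad |\beta_{ik}-\alpha_{ik}|\le 1/Q,\qquad \beta_{i,k(i)}=1. \tag{S.1}$$

Since $\sum_k\alpha_{ik}(y_k-\bar y_i)=0$, the prediction moves by

$$\frac{\big|\sum_{k\in N_i}(\beta_{ik}-\alpha_{ik})(y_k-\bar y_i)\big|}{\sum_{k\in N_i}\beta_{ik}}\le\frac{2nY}{Q}.$$

All errors are at most $2Y$ in absolute value, so the $MSE$ moves by at most $8nY^2/Q\le\varepsilon/4$. We use this bound twice.

First, for extended rational $w$, rationals satisfying (S.1) can be computed in time polynomial in the lengths of $w$ and the input. If $L_{ik}(w)\ge q$, take $\beta_{ik}=0$. Otherwise take the positive part of the sum of the first $6q$ terms of the Taylor series of $\exp(-L_{ik}(w))$. The remainder is at most $q^{6q}/(6q)!\le(e/6)^{6q}\le1/Q$. We can therefore compute a rational $A(w)$ within $\varepsilon/4$ of $AMSE(w,c)$.

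Second, suppose that $w\in[0,\infty]^m$ has $AMSE(w,c)\le R$. Let $v$ agree with $w$ wherever $w^j\in\{0,\infty\}$. Treat its other coordinates as non-negative real unknowns, subject, for all $i$ and $k\in N_i$, to

$$\begin{cases}L_{ik}(v)\ge q & \text{if } L_{ik}(w)\ge q,\\ h_{ik}\le Q\,L_{ik}(v)\le h_{ik}+1 & \text{otherwise, where } h_{ik}=\lfloor Q\,L_{ik}(w)\rfloor .\end{cases}$$

This system is satisfied by $w$, and it has polynomial length because $0\le h_{ik}<qQ$. A solvable system of rational linear inequalities has a rational solution whose length is polynomial in that of the system ([9], Chapter 10). Let $v$ be such a solution. It defines the same neighbors as $w$, it uses no additional variables, and the numbers $\beta_{ik}=\exp(-L_{ik}(v))$ satisfy (S.1). Hence $AMSE(v,c)\le R+\varepsilon/4$.

The verifier accepts a certificate $v$ when $A(v)\le R+\varepsilon/2$. Under the first alternative in (b), it accepts the short vector just found. Under the second, every $v$ has $A(v)>R+3\varepsilon/4$ and is rejected. □
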